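# The Embedding Dimension of Classification with Abstention: Packing, Frames and Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-class classifier that may abstain at cost $\alpha$ can be trained with a hinge-like loss on far fewer than $n$ outputs. We study the least number of outputs for which a polyhedral loss *embeds* the abstain loss. For $\alpha=1/2$ we prove that it is exactly $\lceil\log_2 n\rceil$. For every fixed $\alpha\in(0,1)$ we prove that it is $\Theta(\log n)$. This includes the range $\alpha>1/2$, where the known embeddings use $n-1$ outputs. For large $n$, the answer is $\log n/\log(1/\alpha)$ up to an absolute constant and a factor that is doubly logarithmic in $1/(1-\alpha)$. The constructions assign the classes to low-coherence frames, and combine these frames with hashing to get past the Welch bound.

## 1 Introduction

Suppose a classifier must choose among $n$ classes. Any consistent convex surrogate for the 0-1 loss needs $n-1$ real outputs [2], and one might expect an extra action to make matters worse. Ramaswamy, Tewari and Agarwal [3] found that it can help. If the classifier may abstain at cost $\alpha\le 1/2$, a piecewise linear surrogate with $\lceil\log_2 n\rceil$ outputs is consistent.

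Finocchiaro, Frongillo and Waggoner [5] explained this surrogate as an *embedding*: each decision is a point of $\mathbb R^d$, and the surrogate is a convex extension of the target loss with the same Bayes risk. In [4] they introduced the *embedding dimension*, the least such $d$, and used a quadratic feasibility program to rule out $d=2$ for five classes at $\alpha=1/2$. Whether the logarithm is necessary in general remained open.

**First Contribution** We prove a lower bound for all $n$ and $\alpha$. At $\alpha=1/2$ it equals $\lceil\log_2 n\rceil$, so the surrogate of [3] is an optimal embedding for every $n$. Spherical codes match the bound up to an absolute constant throughout $\alpha\le 1/2$.

A second question comes from [3]. When $\alpha>1/2$, several classes can exceed the confidence threshold at once, and the surrogate must compare them exactly. The authors of [3] suspected that this case is fundamentally harder and left it for future work. To our knowledge, only the generic $(n-1)$-dimensional embedding has been published for it.

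**Second Contribution** We show that logarithmic dimension suffices for every $\alpha$, and we nearly determine the dependence on $\alpha$. With $k=\lceil 1/(1-\alpha)\rceil$, our bounds are as follows. All implied constants are absolute.

| Range | Lower bound | Upper bound |
|---|---|---|
| $\alpha=1/2$ | $\lceil\log_2 n\rceil$ | $\lceil\log_2 n\rceil$, from [3, 5] |
| $\alpha\le 1/2$ | $\log n/\log(1/\alpha)$ | $O(1+\log n/\log(1/\alpha))$ |
| $\alpha>1/2$, all $n$ | $\Omega(k\log(n/k))$ | $O(\min\{k^2\log n,\ k\log^2(2n/k)\})$ |
| $\alpha>1/2$, large $n$ | $\Omega(k\log n)$ | $O(k\log\log(4k)\,\log n)$ |

## 2 Preliminary

Logarithms are natural unless a base is shown. Throughout,
$$0<\alpha<1-\tfrac1n,\qquad \theta=1-\alpha,\qquad k=\lceil 1/\theta\rceil\in\{2,\dots,n\}.$$

### 2.1 Abstention and Embeddings

**Definition 2.1 (Abstain Loss [1, 3]).** The reports are $r\in[n]\cup\{\bot\}$. The loss on class $y$ is $\ell(\bot,y)=\alpha$, and $\ell(r,y)=\mathbb 1[r\ne y]$ for $r\in[n]$.

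For a class distribution $p$, the Bayes risk is
$$\underline\ell(p)=\min_r\sum_y p_y\ell(r,y)=1-\max\{\theta,\|p\|_\infty\}.$$
Every report is the unique minimizer for some $p$.

**Definition 2.2 (Embedding Dimension [4]).** Convex functions $L_1,\dots,L_n:\mathbb R^d\to\mathbb R_+$ *embed* $\ell$ if there are points $\varphi(r)\in\mathbb R^d$ such that
$$L_y(\varphi(r))=\ell(r,y)\ \text{ for all } r,y,\qquad \min_u\sum_y p_yL_y(u)=\underline\ell(p)\ \text{ for all } p.$$
The embedding dimension $D(n,\alpha)$ is the least $d$ for which this is possible with polyhedral $L_y$, that is, maxima of finitely many affine functions.

Given the first condition, the second says that $r$ is optimal for $\ell$ exactly when $\varphi(r)$ is optimal for $L$. This is the form used in [4]. Every polyhedral embedding admits a consistent decoding rule with a linear excess risk bound [5].

### 2.2 Frames

**Definition 2.3 (Coherence).** The coherence of unit vectors $v_1,\dots,v_n\in\mathbb R^m$ is $\mu=\max_{y\ne j}|\langle v_y,v_j\rangle|$. A system that minimizes it is a *Grassmannian frame* [11].

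**Theorem 2.4 (Welch Bound [10]).** If $n>m$, then $\mu^2\ge\frac{n-m}{m(n-1)}$.

Conversely, random sign vectors, Hoeffding's inequality and a union bound give $n$ vectors of coherence at most $\mu$ in dimension
$$m=\lceil 4\mu^{-2}\log n\rceil. \tag{1}$$

**Motivation** If each class has a codeword, the affine functions of the codeword form a low-dimensional space of functions on $[n]$. The vertices of the Bayes decision regions involve at most $k$ classes. It should therefore be enough for this space to tell any $k$ classes apart, in the following strong sense.

**Definition 2.5 (Separating Space).** Let $W\subseteq\mathbb R^{[n]}$ be a linear space containing the constant function $\mathbf 1$. It *separates* a nonempty set $S\subseteq[n]$ if there are $z_y\in W$, $y\in S$, with
$$z_y\ge0,\qquad z_y(y)=1,\qquad \sum_{y\in S}z_y=\mathbf 1.$$
Let $s(n,k)$ be the least dimension of a space that separates every nonempty set of at most $k$ classes.

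A space that separates a set also separates its nonempty subsets, since surplus functions can be added to one of the others.

## 3 Main Results

Our upper bounds share one reduction. Proofs are deferred to the appendices.

**Lemma 3.1.** Let $\mathbf 1\in W$. Suppose that for every distribution $p$ with $|\operatorname{supp}p|\le k$ and $\|p\|_\infty\ge\theta$ there are nonnegative $z_y\in W$, $y\in\operatorname{supp}p$, with $\sum_yz_y=\mathbf 1$ and $z_y(y)\ge p_y/\|p\|_\infty$. Then $D(n,\alpha)\le\dim W$. In particular,
$$D(n,\alpha)\le s(n,k).$$

The resulting surrogate is the value of a linear program with $O(n)$ variables and constraints.

### 3.1 Warmup: Packing Perspective

**Theorem 3.2 (Packing Bound).** If convex functions on $\mathbb R^d$ embed the abstain loss, then $n\alpha^d\le k-1$. Hence
$$D(n,\alpha)\ge\frac{\log\big(n/(k-1)\big)}{\log(1/\alpha)}.$$

**Corollary 3.3.** $D(n,1/2)=\lceil\log_2n\rceil$ for every $n\ge3$.

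**Remark.** The proof adapts the volume argument of Danzer and Grünbaum [7], in the multiple-overlap form of [8].

### 3.2 Frame Perspective

When abstaining is cheap, it is enough to keep the codewords apart on a sphere.

**Theorem 3.4 (Spherical Codes).** If $\alpha<1/5$, then
$$D(n,\alpha)\le 2+\left\lceil\frac{2\log n}{\log(\theta/(4\alpha))}\right\rceil.$$
Uniformly over $\alpha\le1/2$ and $n$, we have $D(n,\alpha)=\Theta\big(1+\log n/\log(1/\alpha)\big)$.

For larger costs we ask for nearly orthogonal codewords.

**Theorem 3.5 (Low-Coherence Frames).** If $n$ unit vectors in $\mathbb R^m$ have coherence at most $1/(3k)$, then $s(n,k)\le m+1$. Consequently,
$$D(n,\alpha)\le s(n,k)\le 1+\lceil36k^2\log n\rceil.$$

**Remark.** Theorems 3.2 and 3.5 give $D(n,\alpha)=\Theta(\log n)$ for every fixed $\alpha$.

**Remark.** By the Welch bound, coherence $1/(3k)$ forces $m\ge\frac12\min\{n,9k^2\}$. Even a Grassmannian frame therefore cannot remove the square from this argument, while the lower bound is only linear in $k$.

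### 3.3 Hashing Perspective

The linear dependence on $k$ is essentially the correct one. Our next construction sends each class to a few buckets of an expander and places a small frame in every bucket.

**Theorem 3.6 (Local Frames).** There is an absolute constant $C$ such that, for all $2\le k\le n$,
$$s(n,k)\le Ck\log^2(2n/k).$$

For very large $n$ we use one global frame, together with hash functions of many different ranges.

**Theorem 3.7 (Multiscale Codes).** There is an absolute constant $C$ such that, for every $k\ge2$ and all $n\ge n_0(k)$,
$$s(n,k)\le Ck\log\log(4k)\,\log n.$$

For $\alpha>1/2$, the quantities $k$ and $1/\log(1/\alpha)$ agree up to a factor of $4$. Theorems 3.2, 3.4 and 3.7 thus combine into one statement.

**Corollary 3.8.** There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$,
$$\frac1{\log(1/\alpha)}\le\liminf_{n\to\infty}\frac{D(n,\alpha)}{\log n}\le\limsup_{n\to\infty}\frac{D(n,\alpha)}{\log n}\le\frac{C\log\log(4k)}{\log(1/\alpha)}.$$

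## 4 Further Exploration

### 4.1 Set-Valued Prediction

An uncertain classifier can also return a list of classes and pay $\theta$ for each entry [17]. The loss is
$$\ell^{\rm set}(A,y)=\theta|A|+\mathbb 1[y\notin A].$$
The reports that are uniquely optimal for some distribution are the sets with $|A|\le k-1$, and we take these as the report space. The same codes apply, with a list represented by the sum of its codewords.

**Theorem 4.1.** The embedding dimension of $\ell^{\rm set}$ lies between $\log(n/(k-1))/\log(1/\alpha)$ and $s(n,k)$.

### 4.2 Antipodal Sets

A set in $\mathbb R^d$ is *antipodal of rank $k-1$* if, for any $k$ of its points, some affine map sends the whole set into a simplex with $k$ vertices and sends those points onto the vertices. Naszódi, Szilágyi and Weiner [8] bound the size of such a set by $(k-1)\big(k/(k-1)\big)^d$. Their construction from perfect hash families has an exponential growth rate that is exponentially small in $k$.

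If $\mathbf 1,f_1,\dots,f_d$ span a space separating all $k$-sets, then the points $(f_1(j),\dots,f_d(j))$ form such a set. Theorem 3.7 therefore brings the growth rate within $O(\log\log(4k))$ of the upper bound.

**Corollary 4.2.** For each $k\ge2$ and all large $d$, there is an antipodal set of rank $k-1$ in $\mathbb R^d$ with at least $\exp\big(cd/(k\log\log(4k))\big)$ points, where $c>0$ is absolute.

### 4.3 Insight and Discussion

**Positivity** Interpolating at $k$ classes is easy. The difficulty is keeping the interpolants nonnegative at all other classes. A single frame makes small errors of both signs, and each of the $k$ interpolants must be lifted to absorb them. This is the source of the factor $k^2$. Local frames provide corrections of one sign, so no lifting is needed. Multiscale codes lift each interpolant by a different amount and keep the total small.

**Remaining gaps** The dependence on $\alpha$ is not exact. As $\alpha\to1$, we do not know whether the factor $\log\log(4k)$ in Theorem 3.7, or the second logarithm in Theorem 3.6, is necessary. Both theorems use random constructions, and the constant and the threshold $n_0(k)$ in Theorem 3.7 are very large. Our lower bound applies to embeddings, and we do not claim it for arbitrary consistent surrogates.

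## 5 Conclusion

The abstain loss has embedding dimension $\Theta(\log n)$ at every fixed cost, and exactly $\lceil\log_2n\rceil$ at cost $1/2$. Costs above $1/2$ change only the leading constant, which grows almost linearly in $1/(1-\alpha)$.

## References

[1] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[2] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.

[3] H. G. Ramaswamy, A. Tewari and S. Agarwal. Consistent algorithms for multiclass classification with a reject option. arXiv:1505.04137, 2015.

[4] J. Finocchiaro, R. Frongillo and B. Waggoner. Embedding dimension of polyhedral losses. *COLT*, 2020.

[5] J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for the design and analysis of consistent polyhedral surrogates. *JMLR*, 2024.

[6] J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

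[7] L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.

[8] M. Naszódi, Z. Szilágyi and M. Weiner. Higher rank antipodality. arXiv preprint, 2023.

[9] L. Lami, D. Goldwater and G. Adesso. A post-quantum associative memory. *J. Phys. A*, 2023.

[10] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.

[11] T. Strohmer and R. Heath. Grassmannian frames with applications to coding and communication. *Appl. Comput. Harmon. Anal.*, 2003.

[12] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

[14] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.

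[15] A. Gilbert, M. Strauss, J. Tropp and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. *STOC*, 2007.

[16] T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[17] T. M. Ha. The optimum class-selective rejection rule. *IEEE TPAMI*, 1997.

[18] E. Nueve, B. Waggoner, D. Kimpara and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[19] J. Zhang and C. Scott. Label embedding via low-coherence matrices. arXiv preprint, 2023.

[20] M. Zhang. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

[21] J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.

## Appendix A: Related Work

The closest works are [3, 4, 5]. General lower bounds on surrogate dimension use feasible subspaces [2] or flats [6], and have recently been applied to the F1 loss [20]. They examine the surrogate near one minimizer, whereas Theorem 3.2 compares all the class embeddings at once. Low-dimensional label codes for the 0-1 loss are studied in [18, 19], where exact consistency requires a low-noise assumption. Our embeddings hold for all distributions.

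Definition 2.5 is the function-space form of higher rank antipodality [8]. The same notion describes perfectly distinguishable states in general probabilistic theories [9].

Several ingredients of our constructions are classical. The inverse Gram estimate in Appendix D is standard in sparse approximation [21]. Expanders were used for sparse recovery in [13], local codes on a graph go back to [14], and hashing at several scales appears in [15]. Here they must also produce interpolants that are exactly nonnegative and sum to one.

## Appendix B: Proof of Lemma 3.1

### B.1 Lemmas

The *cell* of a report is the polytope of distributions for which it is optimal.

**Lemma B.1 (Certificates).** Let $\ell\ge0$ be a finite loss in which every report is uniquely optimal for some distribution, and let $\varphi(r)\in\mathbb R^d$. Suppose that for every vertex $p$ of every cell there are affine functions $a_y$, $y\in\operatorname{supp}p$, with
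$$a_y(\varphi(r))\le\ell(r,y)\ \text{ for all }r,\qquad \sum_yp_ya_y\equiv\underline\ell(p).$$
Then polyhedral functions on $\mathbb R^d$ embed $\ell$.

*Proof.* Let $\Lambda$ bound the $\ell_\infty$ norms of the gradients of these finitely many functions. With $\nu$ ranging over distributions on reports, set
$$L_y(u)=\min_\nu\Big\{\sum_r\nu_r\ell(r,y)+\Lambda\Big\|u-\sum_r\nu_r\varphi(r)\Big\|_1\Big\}.$$
This function is nonnegative and polyhedral. It satisfies $L_y(\varphi(r))\le\ell(r,y)$, and it dominates each $a_y$.

Hence the concave function $\underline L(p)=\min_u\sum_yp_yL_y(u)$ is at most $\underline\ell$ everywhere and equals it at the vertices of each cell. Since $\underline\ell$ is linear on each cell, $\underline L=\underline\ell$.

Finally, every $r$ is optimal for some $p$ of full support. For that $p$,
$$\sum_yp_yL_y(\varphi(r))\ge\underline\ell(p)=\sum_yp_y\ell(r,y),$$
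which forces $L_y(\varphi(r))=\ell(r,y)$ for every $y$. ∎

**Lemma B.2 (Lifting).** Let $\mathbf 1\in W$, and let $g_y\in W$, $y\in S$, satisfy $g_y(j)=\mathbb 1[j=y]$ for $j\in S$. Suppose there are $\delta_y\ge0$ with $\sum_y\delta_y\le1/2$ such that, for all $j\notin S$,
$$g_y(j)\ge-\delta_y,\qquad\sum_yg_y(j)\le1/2.$$
Then $W$ separates $S$.

*Proof.* The function $g=\mathbf 1-\sum_yg_y$ vanishes on $S$ and is at least $1/2$ elsewhere. Choose $w_y\ge2\delta_y$ with $\sum_yw_y=1$, and take $z_y=g_y+w_yg$. ∎

### B.2 Proof

Let $p$ be a vertex of a cell, and put $t=\max\{\theta,\|p\|_\infty\}$. At most one coordinate of $p$ lies in $(0,t)$, since two such coordinates could be perturbed in opposite directions within the cell. It follows that $\|p\|_\infty=t$ and $(|\operatorname{supp}p|-1)\theta<1$. So $|\operatorname{supp}p|\le k$, and the hypothesis supplies functions $z_y$.

Work in the dual space $W^*$. Let $\varphi(j)$ be evaluation at $j$, and let $\varphi(\bot)=0$. Define
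$$a_y(u)=1-t+t\,u(\mathbf 1)-\frac t{p_y}u(z_y).$$
Then $a_y(\varphi(\bot))=1-t\le\alpha$ and
$$a_y(\varphi(j))=1-\frac t{p_y}z_y(j)\le\mathbb 1[j\ne y].$$
Also $\sum_yp_ya_y\equiv1-t=\underline\ell(p)$. Apply Lemma B.1. ∎

## Appendix C: Proof of Theorem 3.2 and Corollary 3.3

Let $P=\operatorname{conv}\{\varphi(1),\dots,\varphi(n)\}$, and let $d'\le d$ be its dimension. For $0<\beta<\alpha$ put
$$P_y=(1-\beta)\varphi(y)+\beta P\subseteq P.$$
By convexity, $L_y\le1$ on $P$. Since $L_y(\varphi(y))=0$, it follows that $L_y\le\beta$ on $P_y$.

Suppose a point lies in $k$ of the sets $P_y$, and let $p$ be uniform on those classes. The surrogate risk at this point is at most $\beta$. But $1/k\le\theta$, so $\underline\ell(p)=\alpha>\beta$, a contradiction.

Thus the $P_y$ cover each point of $P$ at most $k-1$ times. Comparing $d'$-dimensional volumes gives $n\beta^d\le n\beta^{d'}\le k-1$. Let $\beta\uparrow\alpha$. ∎

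At $\alpha=1/2$ this reads $n\le2^d$. For completeness we verify the matching construction of [3]. Take distinct $\varphi(y)\in\{\pm1\}^d$, let $\varphi(\bot)=0$, and set
$$L_y(u)=\tfrac12\big(1-\min_i\varphi(y)_iu_i\big)_+.$$
Then $L_y(\varphi(r))=\ell(r,y)$. For $y\ne j$, a coordinate where the codewords differ shows that $L_y+L_j\ge1$.

If all $L_y(u)\ge1/2$, the risk at $u$ is at least $1/2$. If $L_y(u)=b<1/2$ for some $y$, the risk is at least
$$p_yb+(1-p_y)(1-b)\ge\min\{1-p_y,1/2\}.$$
In both cases it is at least $\underline\ell(p)$. ∎

## Appendix D: Proof of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* Here $k=2$. Let $\rho=2\sqrt{\alpha/\theta}$, which is less than $1$ when $\alpha<1/5$. By volume, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^m$ has at least $\rho^{-m}$ points. Take $m=\lceil\log n/\log(1/\rho)\rceil$, and lift $n$ such points to the upper unit hemisphere of $\mathbb R^{m+1}$. The resulting unit vectors $v_i$ are still $\rho$-separated.

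Let $W$ consist of the affine functions of $v_i$, so $\dim W\le m+2$. For $p$ supported on $\{y,j\}$ with $p_y\ge\theta$, put
$$z_j(i)=\tfrac12(1-\langle v_y,v_i\rangle),\qquad z_y=\mathbf 1-z_j.$$
Both are nonnegative, $z_y(y)=1$, and $z_j(j)\ge\rho^2/4=\alpha/\theta\ge p_j/p_y$. For a point mass use $\mathbf 1$. Lemma 3.1 gives the first claim.

For $\alpha\le1/25$ we have $\theta/(4\alpha)\ge\alpha^{-1/2}$, which gives the stated order. For $1/25<\alpha\le1/2$, note that $\mathbf 1$ and the $\lceil\log_2n\rceil$ binary digits of the class span a space that separates all pairs. The lower bound follows from Theorem 3.2 and $D\ge1$. ∎

*Proof of Theorem 3.5.* Let $W$ consist of the affine functions of $v_j$. For $|S|\le k$, let $V$ have columns $v_y$, $y\in S$, and let $G=V^\top V$. The absolute row sums of $G-I$ are at most $1/3$, so $\|G^{-1}\|_{\infty\to\infty}\le3/2$.

The functions $g_y(j)=(G^{-1}V^\top v_j)_y$ equal $\mathbb 1[j=y]$ on $S$. For $j\notin S$ they satisfy $|g_y(j)|\le\frac32\cdot\frac1{3k}=\frac1{2k}$. Apply Lemma B.2, and then (1). ∎

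## Appendix E: Proof of Theorem 3.6

**Buckets.** We use the standard existence theorem for lossless expanders [12, Chapter 13]. It gives an integer $\Delta=O(\log(2n/k))$ and an indexed family of $O(k\Delta)$ subsets of $[n]$, called buckets, with two properties:

- Each class lies in exactly $\Delta$ buckets.
- Each $T\subseteq[n]$ with $|T|\le2k$ meets at least $0.9\Delta|T|$ buckets.

Cut each bucket into as few pieces of size at most $\lceil n/k\rceil$ as possible. This adds at most $k\Delta$ buckets and preserves both properties.

**Local frames.** By (1), the members $j$ of each bucket $b$ can be given unit vectors $v_{b,j}$ of coherence at most $1/2$ in dimension $O(\log(2n/k))$. Set $v_{b,j}=0$ for $j\notin b$. Let $W$ be spanned by $\mathbf 1$, the indicators $\mathbf 1_b$, and the coordinates of the maps $j\mapsto v_{b,j}$. Then $\dim W=O(k\log^2(2n/k))$.

For $y\in b$, the space $W$ contains
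$$h_{b,y}(j)=2\langle v_{b,y},v_{b,j}\rangle-\mathbf 1_b(j).$$
This function equals $1$ at $y$, lies in $[-2,0]$ on the rest of $b$, and vanishes outside $b$.

**Enlarging the set.** Fix a nonempty $S_0$ with $|S_0|\le k$. While some outside class has more than $0.2\Delta$ buckets meeting the current set, add that class. Each addition brings fewer than $0.8\Delta$ new buckets. After $|S_0|$ additions, a set of size $2|S_0|$ would meet fewer than $1.8\Delta|S_0|$ buckets, which is impossible.

The process therefore stops at a set $S\supseteq S_0$ with $|S|<2k$. Every $j\notin S$ has at most $0.2\Delta$ buckets meeting $S$. It suffices to separate $S$.

**Assigning buckets.** For nonempty $T\subseteq S$, expansion implies that at least $0.8\Delta|T|$ buckets contain exactly one member of $T$. So some $y\in T$ is the only member of $T$ in at least $0.8\Delta$ buckets. Call this family $R(y)$, remove $y$ from $T$, and repeat, starting from $T=S$. The families $R(y)$ are disjoint.

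Let $F_y$ and $H_y$ be the averages of $\mathbf 1_b$ and of $h_{b,y}$ over $b\in R(y)$. Arrange them as the columns of $[n]\times S$ matrices, and write
$$F=I+F',\qquad H=I-H',\qquad\text{where } I_{jy}=\mathbb 1[j=y].$$
Then $0\le H'\le2F'$ entrywise. Every class $j$, whether in $S$ or not, lies in at most $0.2\Delta$ buckets assigned to classes other than $j$. Hence the row sums of $F'$ are at most $1/4$, and those of $H'$ are at most $1/2$.

**Interpolation.** Let a subscript $S$ denote restriction to the rows in $S$, and put
$$X=\sum_{i\ge0}(H'_S)^iF'_S.$$
This matrix is nonnegative, has row sums at most $1/2$, and satisfies $H_SX=F'_S$.

The columns of $F-HX$ lie in $W$. On the rows in $S$ this matrix is the identity. On the other rows it equals $F'+H'X$, which is nonnegative with row sums at most $1/4+1/4$. Lemma B.2 applies with $\delta_y=0$. ∎

## Appendix F: Proof of Theorem 3.7

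### F.1 Background

**Proof sketch.** For a random code, the hash values of any small set of classes are close to uniform in relative entropy. We divide this divergence among the members of the set. A class with a larger share uses more hash functions, each with a smaller range. This gives every class a nonnegative approximate interpolant, and the frame removes the remaining error.

We use the entropy inequality
$$\mathbb E_P\,\xi\le\mathrm{KL}(P\|R)+\log\mathbb E_R\,e^{\xi}. \tag{2}$$
Taking $\xi=\log(1/\beta)\mathbb 1_E$ shows that, for $0<\beta<1$,
$$R(E)\le\beta\quad\Longrightarrow\quad P(E)\le\frac{\mathrm{KL}(P\|R)+\log2}{\log(1/\beta)}. \tag{3}$$
We also use $e^x\le1+2x$ for $x\in[0,1]$.

### F.2 The Code

Put $N=\log n$ and $\lambda(t)=1+\log t$. Let $Q$ be the least power of two with $Q\ge10^7k$. Draw the following functions on $[n]$ independently and uniformly.

- **Level $0$ (the frame):** $\Delta_0=\lceil QN\rceil$ functions $h_{0,i}$ with values in $\{\pm1\}$.
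- **Levels $t=1,2,4,\dots,Q/2$:** $\Delta_t=\lceil400tN/\lambda(t)\rceil$ functions $h_{t,i}$ with values in $q_t=Q/t$ buckets.

Let $W$ be spanned by $\mathbf 1$, the $h_{0,i}$, and the bucket indicators of all $h_{t,i}$ with $t\ge1$. Then
$$\dim W\le O(Q)+QN\Big(1+400\sum_{l=0}^{\log_2Q}\frac1{1+l\log2}\Big)=O\big(k\log\log(4k)\,N\big).$$

For a realized code and a level $t$, choose $i\in[\Delta_t]$ uniformly and write $X_j=h_{t,i}(j)$ and $X_T=(X_j)_{j\in T}$. Let $K_t(T)$ be the relative entropy of the law of $X_T$ from the uniform law. By the chain rule,
$$K_t(j\mid T):=K_t(T\cup\{j\})-K_t(T)$$
is the relative entropy of the law of $(X_T,X_j)$ from $\mathrm{law}(X_T)\otimes\mathrm{uniform}$. We call this product the *reference law*. Set
$$J(T)=\sum_t\Delta_tK_t(T),$$
where the sum includes level $0$.

**Lemma F.1.** For $n\ge n_0(k)$, some code satisfies $J(T)\le2N|T|$ for all $|T|\le2k+1$.

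*Proof.* Fix a nonempty $T$. By the method of types [16, Section 11.1], any given tuple of empirical laws, one for each level, occurs with probability at most $e^{-J}$, where $J$ is its value of $J(T)$. The number of tuples is at most $\prod_t(\Delta_t+1)^{Q^{2k+1}}$, which is $n^{o(1)}$ for fixed $k$. The total failure probability is thus at most
$$\sum_{m=1}^{2k+1}n^m\,n^{o(1)}\,n^{-2m}\to0.\qquad∎$$

Fix such a code. From now on, probabilities refer to the uniform index $i$ unless stated otherwise.

### F.3 Enlarging the Set and Assigning Levels

Fix a nonempty $S_0$ with $|S_0|\le k$. Let $S$ maximize $J(T)-4N|T|$ over all $T\supseteq S_0$ with $|T|\le2k+1$. Then
$$-2N|S|\ge J(S)-4N|S|\ge-4Nk,$$
so $|S|\le2k$ and $J(S)\le4kN$. In particular, $S\cup\{j\}$ is admissible for each $j\notin S$, and maximality gives
$$\sum_t\Delta_tK_t(j\mid S)\le4N\qquad(j\notin S). \tag{4}$$
It suffices to separate $S$.

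For $y\in S$, let $S_{<y}$ and $S_{>y}$ be the sets of smaller and larger members of $S$. Define
$$J_y=\frac1N\sum_t\Delta_t\big(K_t(y\mid S_{<y})+K_t(y\mid S_{>y})\big).$$
The chain rule gives $\sum_yJ_y=2J(S)/N\le8k$.

Let $t_y$ be the least power of two that is at least $\max\{1,J_y\}$, and put $T_t=\{y\in S:t_y=t\}$. Since $t_y\le1+2J_y$,
$$\sum_yt_y\le18k,\qquad\sum_{t\ge1}\frac{|T_t|}{q_t}\le\frac{18k}Q. \tag{5}$$
In particular, each $t_y$ is one of our levels. For $t=t_y$ and $U\in\{S_{<y},S_{>y}\}$, the choice of $\Delta_t$ gives
$$K_t(y\mid U)\le\frac{\lambda(t)}{400},\qquad K_t(U)\le\frac{4kN}{\Delta_t}\le\frac{q_t\lambda(t)}4. \tag{6}$$

### F.4 Approximate Interpolants

Let $M_t=16000\,t/\sqrt Q$. For $y\in T_t$, call $i\in[\Delta_t]$ *uncrowded* for $y$ if the bucket of $y$ under $h_{t,i}$ contains at most $3\sqrt t$ members of $T_t$.

**Lemma F.2.** For each $y\in T_t$ there is a probability vector $w$, supported on the uncrowded indices and with $w_i\le2/\Delta_t$, such that
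$$f_y(j)=\sum_iw_i\,\mathbb 1[h_{t,i}(j)=h_{t,i}(y)]$$
satisfies $\big(\sum_{j\in S\setminus\{y\}}f_y(j)^2\big)^{1/2}\le2M_t$.

*Proof.* Write $q=q_t$, $M=M_t$ and $\tau=10t^{1/4}/\sqrt q$. Fix a nonnegative vector $\pi$ on $S\setminus\{y\}$ with $\|\pi\|_2\le1$, and fix $U\in\{S_{<y},S_{>y}\}$. Given $X_U$, call a bucket *bad* if one of the following holds.

- (a) It contains some $j\in U$ with $\pi_j>\tau$.
- (b) It contains at least $\sqrt t$ members of $T_t\cap U$.
- (c) Its members $j\in U$ with $\pi_j\le\tau$ have total $\pi$-mass above $M$.

At most $\tau^{-2}=qt^{-1/2}/100$ buckets satisfy (a). By (5), at most $qt^{-1/2}/100$ satisfy (b).

Let $Z$ count the buckets satisfying (c). For a set $A$ of buckets, let $\pi(A)$ be the total mass of those $j\in U$ with $\pi_j\le\tau$ and $X_j\in A$. If $X_U$ were uniform, then for each fixed $A$,
$$\mathbb E_{\rm unif}\,e^{\pi(A)/\tau}\le\exp\Big(\frac{2|A|\,\|\pi\|_1}{q\tau}\Big)\le\exp\Big(\frac{|A|M}{2\tau}\Big),$$
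because $\|\pi\|_1\le\sqrt{2k}$ and $M=16000\sqrt Q/q$. The set of buckets satisfying (c) is one choice of $A$, so
$$\mathbb E_{\rm unif}\,e^{ZM/(2\tau)}\le\sum_A\mathbb E_{\rm unif}\,e^{(\pi(A)-|A|M/2)/\tau}\le2^q.$$
By (2), (6) and $\lambda(t)\le8t^{1/8}$, the actual law of $X_U$ satisfies
$$\frac{\mathbb EZ}q\le\frac{2\tau}M\Big(\log2+\frac{\lambda(t)}4\Big)\le\frac{t^{-1/4}\lambda(t)}{800}\le\frac{t^{-1/8}}{100}.$$

Under the reference law, $X_y$ is therefore a bad bucket with probability at most $0.03\,t^{-1/8}\le e^{-3}t^{-1/8}$. By (3) and (6), the actual probability is at most
$$\frac{\lambda(t)/400+\log2}{3+(\log t)/8}\le\frac14.$$

Apply this to both choices of $U$. At least half of the indices $i$ are uncrowded and place $\pi$-mass at most $2M$ in the bucket of $y$. The uniform distribution on these indices is an admissible $w$ with $\sum_j\pi_jf_y(j)\le2M$.

The admissible vectors $w$ form a compact convex set that does not depend on $\pi$, and the last sum is bilinear in $(\pi,w)$. By the minimax theorem, one $w$ works for all $\pi$. Since $f_y\ge0$, this is the claimed norm bound. ∎

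Each $f_y$ lies in $W$, is nonnegative, and has $f_y(y)=1$.

**Lemma F.3.** For every $j\notin S$, we have $\sum_{y\in S}f_y(j)\le1/4$.

*Proof.* At level $t\ge1$, let $m_t$ be the number of members of $T_t$ in the bucket $X_j$ if that number is at most $3\sqrt t$, and let $m_t=0$ otherwise. The conditions on $w$ give
$$\sum_{y\in T_t}f_y(j)\le2\,\mathbb E\,m_t.$$
Under the reference law for $(X_S,X_j)$, the mean of $m_t$ is at most $|T_t|/q_t$. Applying (2) to $m_t/(3\sqrt t)\in[0,1]$ gives
$$\mathbb E\,m_t\le3\sqrt t\,K_t(j\mid S)+2|T_t|/q_t.$$
Since $\lambda(t)\le2\sqrt t$, we have $\Delta_t\ge200N\sqrt t$. So (4) gives $\sum_{t\ge1}\sqrt t\,K_t(j\mid S)\le1/50$. Together with (5), the total is at most $6/50+72k/Q<1/4$. ∎

### F.5 Correction by the Frame

**Lemma F.4.** Every $c\in\mathbb R^S$ has an extension $\mathcal Ec\in W$ with $|\mathcal Ec(j)|\le4\|c\|_2/\sqrt Q$ for all $j\notin S$.

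*Proof.* Work at level $0$, and let $G=\mathbb E\,X_SX_S^\top$. For a unit vector $a$, put $\xi=\langle a,X_S\rangle^2$. For uniform signs, $\mathbb E\xi=1$ and $\mathbb E\xi^2\le3$, so
$$\mathbb E_{\rm unif}\,e^{-\xi/6}\le1-\tfrac16+\tfrac3{72}=\tfrac78.$$
Also $K_0(S)\le4k/Q\le1/24$. By (2),
$$a^\top Ga\ge\tfrac34-6K_0(S)\ge\tfrac12.$$

Define $\mathcal Ec(j)=\mathbb E\big[(c^\top G^{-1}X_S)X_j\big]$. This is a linear combination of the $h_{0,i}$, and it equals $c$ on $S$. For $j\notin S$, Pinsker's inequality and (4) give
$$\mathbb E\big[(\mathbb E[X_j\mid X_S])^2\big]\le2K_0(j\mid S)\le8/Q.$$
By the Cauchy–Schwarz inequality, $|\mathcal Ec(j)|^2\le(c^\top G^{-1}c)\cdot8/Q\le16\|c\|_2^2/Q$. ∎

*Proof of Theorem 3.7.* Let $c_y\in\mathbb R^S$ agree with $f_y$ on $S\setminus\{y\}$ and vanish at $y$. Put $g_y=f_y-\mathcal Ec_y$, so that $g_y(j)=\mathbb 1[j=y]$ on $S$.

By Lemmas F.2 and F.4, outside $S$ we have
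$$|\mathcal Ec_y|\le\delta_y:=128000\,t_y/Q.$$
By (5), $\sum_y\delta_y\le128000\cdot18/10^7<1/4$. Thus, for $j\notin S$, we have $g_y(j)\ge-\delta_y$, and Lemma F.3 gives $\sum_yg_y(j)\le1/2$. By Lemma B.2, $W$ separates $S$, and hence $S_0$. ∎

## Appendix G: Proof of Theorem 4.1

The Bayes risk of $\ell^{\rm set}$ is $\sum_y\min\{p_y,\theta\}$.

*Lower bound.* Repeat Appendix C with the points $\varphi(\{y\})$. Now $L_y\le\theta+\beta<1$ on $P_y$, while a uniform distribution on $k$ classes has Bayes risk $1$. The same volume comparison gives $n\alpha^d\le k-1$.

*Upper bound.* The cell of $A$ is given by $p_y\ge\theta$ for $y\in A$ and $p_y\le\theta$ for $y\notin A$. A vertex $p$ has at most one coordinate outside $\{0,\theta\}$, so its support has size at most $k$.

Let $W$ attain $s(n,k)$, and let $z_y\in W$ separate $\operatorname{supp}p$. Let $\varphi(A)\in W^*$ be the sum of the evaluations at the members of $A$, and define
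$$a_y(u)=\theta\,u(\mathbf 1)+\min\{1,\theta/p_y\}-\frac\theta{p_y}u(z_y).$$
Since $\varphi(A)(\mathbf 1)=|A|$ and $\varphi(A)(z_y)\ge\mathbb 1[y\in A]$, we have $a_y(\varphi(A))\le\ell^{\rm set}(A,y)$. Moreover, $\sum_yp_ya_y\equiv\sum_y\min\{p_y,\theta\}$. Lemma B.1 completes the proof. ∎
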